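\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tn}[1]{\|#1\|_{\mathrm{tr}}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Limits on Convergence Rates for Semidefinite Outer Approximation in Convex Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Norm minimization approximates the upper image of a convex vector optimization problem with $q$ objectives to accuracy $O(k^{-2/(q-1)})$ using $k$ halfspaces. We ask how much can be gained by using semidefinite constraints instead. For each $n\ge67$ we give an explicit semialgebraic problem with $q=\binom{n+4}{4}$ objectives for which every semidefinite outer approximation of accuracy $\varepsilon$ has size $\Omega(\varepsilon^{-\gamma_n})$, however many auxiliary variables it uses. Here $\gamma_n>0$ and $\gamma_n\ge n/8-O(\sqrt n)$, while $O(\varepsilon^{-n/2})$ halfspaces suffice. Thus convex semialgebraic sets need not have semidefinite approximations of size polylogarithmic in $1/\varepsilon$. The same proof gives, for every $\beta>0$, a fixed dimension in which some polytopes with at most $k$ facets need semidefinite size $k^{1-\beta}$, for all large $k$. This refutes a conjecture of Kwan, Sauermann and Zhao in high dimension. Finally, when auxiliary variables are not allowed, the rate of norm minimization is worst-case optimal among all linear matrix inequalities, up to a squared logarithm, for every fixed $q\ge2$.
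\end{abstract}

\section{Introduction}

An outer approximation method for a convex vector optimization problem (CVOP) encloses a compact slice $A\subset\R^q$ of the upper image in a simpler convex set and then tightens the enclosure. In the norm-minimization algorithm of Ararat, Ulus and Umer \cite{AUU22}, the enclosure is a polytope and each iteration adds one halfspace. After $k$ iterations the Hausdorff error is $O(k^{-2/(q-1)})$ when the scalarization is Euclidean \cite{AUU24}. Alshahrani \cite{Al} obtained the same rate for every $\ell_p$ norm with $1<p<\infty$, and suggested that the exponent may be universal.

If the norm does not affect the rate, the next thing to vary is the shape of the enclosure. A natural wider class consists of the feasible sets of semidefinite programs, with auxiliary variables allowed. The gain can be very large. A ball has an exact semidefinite description, and it has a linear one of accuracy $\varepsilon$ and size $O(\log(1/\varepsilon))$ \cite{BN}. Similarly small semidefinite approximations exist for the logarithm \cite{FSP}. Scheiderer \cite{Sch} showed that some convex semialgebraic sets have no \emph{exact} semidefinite description. For a method that stops at a tolerance, this leaves the relevant question open: does every problem with semialgebraic data have semidefinite approximations of size polylogarithmic in $1/\varepsilon$?

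We show that the answer is no. The example minimizes the coefficients of a quartic polynomial in $n$ variables that is required to be nonnegative on the unit cube.

\medskip
\noindent\emph{Main result} (Theorem~\ref{thm:main}). \textit{For this problem, $O(\varepsilon^{-n/2})$ halfspaces give accuracy $\varepsilon$. For fixed $n\ge67$, every semidefinite outer approximation of accuracy $\varepsilon$ has size $\Omega(\varepsilon^{-\gamma_n})$, where $\gamma_n>0$ and $\gamma_n\ge n/8-O(\sqrt n)$.}
\medskip

For large $n$, therefore, no semidefinite method can do better than roughly the fourth root of this number of halfspaces.

The proof has two parts. First we average a semidefinite description over the fibers of a random polynomial map. If the description is small, the average is smooth, and its Taylor polynomial is a description \emph{without} auxiliary variables. Then we show that such a description must contain many nearly orthogonal vectors.

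\subsection{Related Work}

Helton and Nie \cite{HN} conjectured that every convex semialgebraic set has an exact semidefinite description. Scheiderer's counterexamples \cite{Sch} include cones of nonnegative quartics. His argument examines a description near a generic point, where it is smooth. This gives no rate, because an approximate description may oscillate on scales that shrink with the tolerance. Lemma~\ref{lem:remove} is a quantitative substitute for that step.

Size bounds for descriptions with auxiliary variables go back to Yannakakis \cite{Y}, whose factorization theorem was extended to cones by Gouveia, Parrilo and Thomas \cite{GPT}. Strong lower bounds are known when the dimension grows; see Lee, Raghavendra and Steurer \cite{LRS}, and also \cite{Faw,GHR}. The recent preprint \cite{BI} announces exponential bounds obtained through bounded independence. A form of limited independence also appears in Lemma~\ref{lem:fourier}; we have not compared the two arguments. In the present paper the dimension is fixed.

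For polytopes of fixed dimension with $k$ vertices, parameter counting gives worst-case lower bounds of order $k^{1/2}$ for linear descriptions \cite{FRT,Pad} and $k^{1/4}$ for semidefinite ones \cite{GRT}. We know of no better published bounds. Kwan, Sauermann and Zhao \cite{KSZ} proved that $O(\sqrt k)$ linear inequalities suffice for two models of random polytopes, and tentatively conjectured the same for all polytopes of fixed dimension. They also obtained a lower bound $k^{1-o(1)}$ for linear descriptions, in a dimension that grows with $k$.

Without auxiliary variables, a linear matrix inequality that defines a polytope exactly splits off a diagonal block containing the facet inequalities \cite{Ram,BRS}. Our orthogonality arguments are approximate forms of this fact. O'Reilly and Chandrasekaran \cite{OC} showed, for Lipschitz convex functions, that block-diagonal inequalities with blocks of fixed size do not improve the polyhedral rate. Theorem~\ref{thm:lmi} needs no block structure.

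\subsection{Contributions}

\begin{enumerate}[label=(\arabic*)]
\item We prove a power lower bound on the size of all semidefinite outer approximations of a fixed semialgebraic CVOP. For large $n$ its exponent is within a factor $4+o(1)$ of the polyhedral upper bound (Theorem~\ref{thm:main}).
\item For every $\beta>0$ we find a fixed dimension in which some polyhedral outer approximations with $k$ halfspaces cannot be compressed below semidefinite size $k^{1-\beta}$ (Theorem~\ref{thm:polytope}). The trivial upper bound is $k$.
\item We show that, without auxiliary variables, the worst-case exponent $2/(q-1)$ of \cite{AUU24,Al} cannot be improved by matrix inequalities (Theorem~\ref{thm:lmi}).
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:prelim} defines the problems and collects standard tools. Section~\ref{sec:lemmas} proves the three lemmas behind the main result. Section~\ref{sec:main} states and proves the theorems, and Section~\ref{sec:concl} lists open questions.

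\section{Preliminaries}\label{sec:prelim}

The Hausdorff distance $\delta_H$ and the unit ball $\overline B_p$ refer to a fixed $\ell_p$ norm, $1\le p\le\infty$. We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\tn{\cdot}$ are the operator, Frobenius and trace norms. Positive constants $c,C$ may change from line to line. They may depend on dimensions, degrees and the fixed parameters $m,\kappa$ below, but never on an accuracy, a grid resolution or a matrix size.

\subsection{Convex Vector Optimization}

All our problems have the form
\begin{equation}\label{P}\tag{P}
\min\ y\quad\text{w.r.t. }\le_{\R^q_+}\quad\text{s.t. }y\in X,
\end{equation}
where $X\subset\R^q$ is compact and convex with nonempty interior. They satisfy the standing assumptions of \cite{Al}. The upper image is $X+\R^q_+$, and a slice is its intersection with a halfspace $\{\sum_i y_i\le\gamma\}$.

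Fix $n,d\ge1$ and put $q=\binom{n+4d}{n}$. Identify $y\in\R^q$ with the polynomial $f_y(x)=\sum_{|\alpha|\le4d}y_\alpha x^\alpha$. Let
\[
\Sigma=\Bigl\{y: y_\alpha\ge-1\text{ for all }\alpha,\ \sum_\alpha y_\alpha\le q\Bigr\},\qquad V_N=\Bigl\{0,\frac1N,\dots,1\Bigr\}^n,\qquad v=|V_N|,
\]
and define
\[
A_{n,d}=\{y\in\Sigma: f_y\ge0\text{ on }[0,1]^n\},\qquad P_N=\{y\in\Sigma: f_y\ge0\text{ on }V_N\}.
\]
Monomials are nonnegative on the cube, so each of these sets, used as $X$ in \eqref{P}, equals its own slice at level $\gamma=q$. The set $A_{n,d}$ is semialgebraic by quantifier elimination. The polytope $P_N\supseteq A_{n,d}$ is defined by $v+q+1$ halfspaces.

\begin{proposition}[Polyhedral rate]\label{prop:poly}
We have $\delta_H(P_N,A_{n,d})\le CN^{-2}$.
\end{proposition}

\begin{proof}
Let $y\in P_N$. The second derivatives of $f_y$ on the cube are bounded by $C$. Multilinear interpolation on each grid cell gives $f_y\ge-\epsilon$ with $\epsilon=CN^{-2}$. The coefficient vector of $(f_y+\epsilon)/(1+\epsilon)$ lies in $A_{n,d}$, within $C\epsilon$ of $y$.
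\end{proof}

\subsection{Semidefinite Descriptions and Duality}

\begin{definition}[Semidefinite description]
A \emph{semidefinite description of size $r$} of a set $Q\subset\R^q$ is a representation
\[
Q=\{y:\text{there is }z\text{ with }(y,z)\in\mathcal E\text{ and }S(y,z)\succeq0\},
\]
where $\mathcal E$ is an affine subspace and $S$ is an affine map into the real symmetric matrices of order $r\ge1$. The number of auxiliary variables $z$ is unrestricted. A set $\{y:S(y)\succeq0\}$ is a \emph{spectrahedron of size $r$}.
\end{definition}

A system of $r$ linear inequalities is the case of diagonal $S$. The next statement is one direction of the factorization theorem of \cite{Y,GPT}.

\begin{proposition}[Factorization]\label{prop:fact}
Let $Q\ne\emptyset$ have a semidefinite description of size $r$. There are positive semidefinite matrices $B_y$ and $M_\ell$ of order $r+1$ such that $\ell(y)=\tr(M_\ell B_y)$ for every $y\in Q$ and every affine function $\ell\ge0$ on $Q$. For a spectrahedron one can take $B_y=S(y)\oplus1$.
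\end{proposition}

\begin{proof}
Restrict $S$ to the affine hull of the feasible pairs $(y,z)$, and compress it to its range at a relative interior point. This keeps the feasible set and makes the system strictly feasible. Semidefinite duality gives $\ell(y)=\tr(MS(y,z))+b$ on feasible pairs, with $M\succeq0$ and $b=\inf_Q\ell\ge0$. Take $M_\ell=M\oplus b$ and $B_y=S(y,z)\oplus1$ for one feasible $z$.
\end{proof}

\subsection{Matrix Inequalities}

We use $\tn{Y^\top Z}\le\|Y\|_F\|Z\|_F$, and the fact that deleting the off-diagonal blocks of a partitioned matrix does not increase its trace norm. We also use the noncommutative Khintchine inequality \cite{LP,MJ}: for symmetric matrices $H_j$, independent uniform signs $\epsilon_j$ and an integer $d\ge1$,
\begin{equation}\label{eq:khin}
\E\tr\Bigl(\sum_j\epsilon_jH_j\Bigr)^{2d}\le(2d)^d\tr\Bigl(\sum_jH_j^2\Bigr)^d.
\end{equation}

\begin{proposition}[Test vectors]\label{prop:test}
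Let $G$ be a symmetric matrix of order $r$.
\begin{enumerate}[label=(\roman*)]
\item Suppose $B,E\succeq0$, $\tr(GB)\ge1/2$ and $\tr(EB)\le K$, where $K>0$. Then some $\psi\in\R^r$ satisfies $\psi^\top G\psi=1$ and $\psi^\top E\psi\le4K$.
\item If $\psi_1,\dots,\psi_\nu\in\R^r$ and $\Theta=(\psi_i^\top G\psi_j)_{i,j}$, then $r\ge\nu-\tn{\Theta-I}$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (i), $\tr((4KG-E)B)>0$, so some $\psi$ has $4K\psi^\top G\psi>\psi^\top E\psi\ge0$. Rescale it. In (ii), $\Theta$ has rank at most $r$, so $\Theta-I$ has the eigenvalue $-1$ at least $\nu-r$ times.
\end{proof}

\section{Geometric Lemmas}\label{sec:lemmas}

The following notion expresses what a description without auxiliary variables would provide.

\begin{definition}[Universal matrix polynomial]
Let $\cM$ be a polynomial of degree at most $4$ on $\R^s$ with real symmetric matrix coefficients. It is \emph{$\eta$-universal} if $\cM(\zeta)\succeq0$ for $|\zeta|\le1$ and the following holds. For each polynomial $F\ge0$ on $\R^s$ of degree at most $4$, with coefficients in $[-1,1]$, there is $B\succeq0$ such that
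\[
|\tr(\cM(\zeta)B)-F(\zeta)|\le\eta\qquad(|\zeta|\le1).
\]
\end{definition}

The first two lemmas produce such a polynomial from a small factorization. For both, fix $n,d,s\ge1$ and $\kappa\in(0,1]$, and set
\begin{equation}\label{eq:scales}
\eta=N^{-\kappa},\qquad\Lambda=N^{d+\kappa},\qquad t=\eta/\Lambda,\qquad\theta=\eta t=N^{-d-3\kappa}.
\end{equation}
Let $\Phi:\R^n\to\R^s$ be a random polynomial map of degree at most $d$, whose coefficients are independent standard Gaussians.

\begin{lemma}[Fourier decay]\label{lem:fourier}
Let $V'\subseteq V_N$. Let $M_x\succeq0$, $x\in V'$, have a common order at most $r$, with $\frac1v\sum_xM_x\preceq I$ and $\|M_x\|\le2r$. Put
\[
\widehat M(\xi)=\frac1v\sum_{x\in V'}e^{-i\langle\xi,\Phi(x)\rangle}M_x.
\]
Then $\E\|\widehat M(\xi)\|\le C(r^{1+1/d}/v)^{1/2}$ whenever $|\xi|\ge\Lambda$.
\end{lemma}

\begin{proof}
Expand $\E\tr(\widehat M\widehat M^*)^d$ as a sum over $x_1,x_1',\dots,x_d,x_d'\in V'$. Each term is the product of
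\[
v^{-2d}\tr(M_{x_1}M_{x_1'}\cdots M_{x_d}M_{x_d'}),
\]
whose absolute value is at most $r$, and the Gaussian factor
\[
\exp\Bigl(-\frac{|\xi|^2}{2}\sum_{|\alpha|\le d}D_\alpha^2\Bigr),\qquad D_\alpha=\sum_{j=1}^d\bigl(x_j^\alpha-(x_j')^\alpha\bigr).
\]
This factor is $1$ if the multisets $\{x_j\}$ and $\{x_j'\}$ coincide. Otherwise some $D_\alpha$ is nonzero. Indeed, apply a linear functional that is injective on the points involved, and recall that $d$ power sums determine a multiset of $d$ numbers. A nonzero $D_\alpha$ has absolute value at least $N^{-d}$, so the factor is then at most $\exp(-N^{2\kappa}/2)$. The terms with different multisets contribute at most $rv^{2d}\exp(-N^{2\kappa}/2)\le Crv^{-d}$.

The terms with equal multisets sum to $\E\tr(YY^*)^d$, where $Y=\frac1v\sum_x\omega_xM_x$ and the $\omega_x$ are independent and uniform on the unit circle. We have $v^{-2}\sum_xM_x^2\preceq(2r/v)I$. Apply \eqref{eq:khin} separately to the real and imaginary parts of $Y$, conditioning on the absolute values of their coefficients. The triangle inequality for the Schatten $2d$-norm gives $\E\tr(YY^*)^d\le Cr(r/v)^d$. Hence $\E\|\widehat M(\xi)\|^{2d}\le Cr(r/v)^d$.
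\end{proof}

\begin{lemma}[Removal of auxiliary variables]\label{lem:remove}
Let $\mathcal F$ be the set of polynomials $f\ge0$ on $\R^n$ of degree at most $4d$ with coefficients in $[-1,1]$. Suppose that positive semidefinite matrices of order $r$ satisfy
\[
\tr(M_xB_f)=f(x)+\epsilon\qquad(x\in V_N,\ f\in\mathcal F),
\]
where
\begin{equation}\label{eq:small}
0\le\epsilon\le\eta t^4=N^{-4d-9\kappa}\qquad\text{and}\qquad r^{1+1/d}\le v\,\theta^{2s+8}.
\end{equation}
Then there is a $C\eta$-universal matrix polynomial on $\R^s$ of order at most $r$.
\end{lemma}

\begin{proof}
We push the matrices $M_x$ forward by $\Phi$ and expand the result near a point of maximal density.

\step{Step 1 (Normalization).}
Restrict to the range of $\sum_xM_x$ and apply mutually inverse congruences to the two families, so that $\frac1v\sum_xM_x=I$. Then $\tr B_f=\frac1v\sum_x(f(x)+\epsilon)\le C$. The constant polynomial $1$ gives a matrix $B_*=B_1/(1+\epsilon)$ with $\tr(M_xB_*)=1$ and $\tr B_*=1$. The set $V'=\{x:\tr M_x\le2r\}$ contains at least $v/2$ points, and Lemma~\ref{lem:fourier} applies to it.

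\step{Step 2 (Averaging over fibers).}
Fix a smooth probability density $\phi$ supported in the unit ball of $\R^s$, and let $\phi_\theta(z)=\theta^{-s}\phi(z/\theta)$. Define
\[
\overline M(z)=\frac1v\sum_{x\in V'}\phi_\theta(z-\Phi(x))M_x,\qquad
\rho(z)=\frac1v\sum_{x\in V'}\phi_\theta(z-\Phi(x))=\tr(\overline M(z)B_*).
\]
The Fourier transform of $\overline M$ is $\widehat M(\xi)\widehat\phi(\theta\xi)$. By Lemma~\ref{lem:fourier} and \eqref{eq:small},
\[
\E\int_{|\xi|\ge\Lambda}\|\widehat M(\xi)\|\,|\widehat\phi(\theta\xi)|\,d\xi\le C\theta^{s+4}\theta^{-s}\le C\eta t^4.
\]
By Markov's inequality we can fix $\Phi$ so that this integral is at most $C\eta t^4$ and all coefficients of $\Phi$ are at most $C$ in absolute value.

Let $\chi$ be a real Schwartz function with $\widehat\chi=1$ on the unit ball. Let $\widetilde M$ be the convolution of $\overline M$ with $\Lambda^s\chi(\Lambda\,\cdot)$. Fourier inversion gives
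\begin{equation}\label{eq:high}
\|\overline M(z)-\widetilde M(z)\|\le C\eta t^4\qquad(z\in\R^s).
\end{equation}
The function $\rho$ has integral at least $1/2$ and is supported in a ball of radius $C$. Its maximum $\rho_0$ is therefore at least $c$. After adding a bounded constant vector to $\Phi$, we may assume that $\rho(0)=\rho_0$.

\step{Step 3 (Taylor expansion).}
Put
\[
W=\int\overline M(z)\,\Lambda^s(1+\Lambda|z|)^{-s-5}\,dz\succeq0.
\]
Since $\overline M\succeq0$ and $\chi$ is a Schwartz function, differentiating the convolution gives
\begin{equation}\label{eq:deriv}
\pm\partial^\alpha\widetilde M(z)\preceq C\Lambda^{|\alpha|}W\qquad(|z|\le1/\Lambda,\ |\alpha|\le5).
\end{equation}
Let $\mathcal T$ be the Taylor polynomial of $\widetilde M$ of degree $4$ at the origin. Recall that $\Lambda t=\eta$. By \eqref{eq:high} and \eqref{eq:deriv},
\[
\pm(\overline M(z)-\mathcal T(z))\preceq E:=C\eta^5W+C\eta t^4I\qquad(|z|\le t).
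\]
Thus $\cM(\zeta):=\mathcal T(t\zeta)+E$ satisfies
\begin{equation}\label{eq:sandwich}
0\preceq\overline M(t\zeta)\preceq\cM(\zeta)\preceq\overline M(t\zeta)+2E\qquad(|\zeta|\le1).
\end{equation}
Also $\tr(WB_*)\le C\rho_0$, because $\rho\le\rho_0$. Pairing \eqref{eq:high} and the case $|\alpha|=1$ of \eqref{eq:deriv} with $B_*$ yields
\begin{equation}\label{eq:density}
|\rho(t\zeta)/\rho_0-1|\le C\eta\qquad(|\zeta|\le1).
\end{equation}

\step{Step 4 (Universality).}
Let $F\ge0$ have degree at most $4$ and coefficients in $[-1,1]$. For a small constant $c_0$, the polynomial $f(x)=c_0t^4F(\Phi(x)/t)$ lies in $\mathcal F$. Put $B=B_f/(c_0t^4\rho_0)$. Then $\tr B\le Ct^{-4}$ and
\[
\tr(\overline M(z)B)=\frac1{v\rho_0}\sum_{x\in V'}\phi_\theta(z-\Phi(x))\Bigl(F(\Phi(x)/t)+\frac{\epsilon}{c_0t^4}\Bigr).
\]
Only points with $|\Phi(x)/t-z/t|\le\eta$ contribute. Together with \eqref{eq:density}, this gives
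\[
|\tr(\overline M(t\zeta)B)-F(\zeta)|\le C\eta\qquad(|\zeta|\le1).
\]
For arbitrary $z$, the bound $\rho\le\rho_0$ gives
\[
\tr(\overline M(z)B)\le C(1+|z|/t)^4\le C\eta^{-4}(1+\Lambda|z|)^4.
\]
Hence $\tr(WB)\le C\eta^{-4}$ and $\tr(EB)\le C\eta$. The conclusion follows from \eqref{eq:sandwich}.
\end{proof}

Condition \eqref{eq:small} costs a power of $N$ that is linear in $s$. The next lemma gains a power that is cubic in $s$.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $m\ge1$ and $s=9m+20$. Every $\eta$-universal matrix polynomial $\cM$ on $\R^s$ has order at least $c\,\eta^{-m^3/20}$, where $c>0$ depends only on $m$.
\end{lemma}

\begin{proof}
We may assume that $\eta$ is small. We construct nonnegative quartics with $m^3$ parameters and show that different parameter values give nearly orthogonal test vectors.

\step{Step 1 (Four blocks of variables).}
Let $E_1=E_2=E_3=\R^m$ with the $\ell_1$ norm. Let $E_4$ be the space of polynomials $w(u)$ of degree at most $3$, with the maximum norm on $[0,1]$. Block $i$ has variables $\zeta_i=(h_i,w_i,\tau_i)$, where $h_i\in\R$ and $w_i\in E_i$. On each block we define a vector $g_i$ of polynomials of degree at most $2$. We omit the block index from the variables.

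For $i\le3$, let $\tau=(a,b,\sigma)\in\R^m\times\R^m\times\R$, and take the components
\[
w_j-a_j^2+b_j^2\quad(1\le j\le m),\qquad h-|a|^2-|b|^2.
\]
For $i=4$, let $\tau=(p_1,p_2,p_3,p_4,\sigma)$, where the $p_j(u)$ have degree at most $1$ and $\sigma\in\R$. Take as components the coefficients of
\[
h+w-up_1^2-(1-u)p_2^2\qquad\text{and}\qquad h-w-up_3^2-(1-u)p_4^2.
\]
In every block add the component $h^2+|w|^2+\sigma^2-Rh$. Here $|w|$ is the Euclidean norm of the coefficients, and $R=1+\max_{\|w\|\le1}|w|^2$. The total number of variables is $3(3m+2)+14=s$. Each $g_i$ is even in $\tau$, vanishes at the origin, and has a compact zero set. Moreover:
\begin{enumerate}[label=(\alph*)]
\item if $\|w\|\le1$, then $g_i(1,w,\tau)=0$ for some $\tau$;
\item $\|w\|\le h+C|g_i|$ everywhere;
\item $|g_i|\ge|(h,w)|^2/2$ whenever $|(h,w)|\ge C$.
\end{enumerate}
These follow directly from the formulas, except for (a) with $i=4$. That case is the Markov--Luk\'acs theorem \cite[Theorem~1.21.1]{Sz}: a cubic that is nonnegative on $[0,1]$ equals $up^2+(1-u)\tilde p^2$ with $p,\tilde p$ of degree at most $1$. Polynomials of lower degree are covered by taking limits. Put $g=(g_1,\dots,g_4)$ and $\Omega=\{g=0\}$.

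\step{Step 2 (The quartics).}
Let $L\ge2$ be an integer, to be chosen in Step~5, and let $\mathcal U=\{1/L,2/L,\dots,1\}$. Consider arrays $U=(U_\iota)$ with entries in $\mathcal U$, indexed by $\iota=(i,j,l)\in\{1,\dots,m\}^3$. There are $\nu=L^{m^3}$ of them. Define
\[
T_U(\zeta)=h_1h_2h_3h_4+\sum_{\iota=(i,j,l)}w_{1,i}\,w_{2,j}\,w_{3,l}\,w_4(U_\iota).
\]
If $\max_i|(h_i,w_i)|\ge C$, then (c) gives $|T_U|\le C|g|^2$. Otherwise $T_U$ is bounded, and (b) gives
\[
T_U\ge\prod_ih_i-\prod_i\|w_i\|\ge\prod_ih_i-\prod_i(h_i+C|g|).
\]
Treating $|g|\le1$ and $|g|>1$ separately, we get $T_U\ge-C|g|$ in this case. Consequently the quartic
\[
F_U=T_U+\eta^{-1/2}|g|^2+C\eta^{1/2}
\]
is nonnegative on $\R^s$. Its coefficients are at most $C\eta^{-1/2}$ in absolute value.

Rescale the argument of $\cM$ so that the ball in the definition of universality contains $\Omega$. This changes the error only by a constant factor. Then $\cM\succeq0$ on $\Omega$, and there are $B_U\succeq0$ with
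\begin{equation}\label{eq:BU}
|\tr(\cM(\zeta)B_U)-T_U(\zeta)|\le C\eta^{1/2}\qquad(\zeta\in\Omega).
\end{equation}

\step{Step 3 (Extracting linear maps).}
For $S\subseteq\{1,2,3,4\}$, let $\zeta_S$ be $\zeta$ with the blocks outside $S$ set to zero. The sum
\[
\Delta(\zeta)=\sum_S(-1)^{4-|S|}\cM(\zeta_S)
\]
keeps exactly those monomials of $\cM$ that involve all four blocks. Since $\deg\cM\le4$, the map $\Delta$ is linear in each block. Let $G$ be its value when every block equals $(1,0,0)$. For $\iota=(i,j,l)$ and $w\in E_4$, let
\[
\cL_\iota(w)=\Delta\bigl((0,e_i,0),(0,e_j,0),(0,e_l,0),(0,w,0)\bigr).
\]
This is linear in $w$.

Suppose $\|w\|\le1$. By (a), there are points of $\Omega$ of the form
\[
\bigl((1,\epsilon_1e_i,\pm\tau_1),(1,\epsilon_2e_j,\pm\tau_2),(1,\epsilon_3e_l,\pm\tau_3),(1,\epsilon_4w,\pm\tau_4)\bigr)
\]
for all signs $\epsilon_1,\dots,\epsilon_4$, where the $\tau$'s may depend on these signs. Average $\Delta$ first over the four independent signs of the $\tau$'s, and then over the $\epsilon$'s with $\epsilon_1\epsilon_2\epsilon_3\epsilon_4=1$. By multilinearity the result is $G+\cL_\iota(w)$. At each of these points $T_U=1+w(U_\iota)$. Setting any block to zero keeps the point in $\Omega$ and makes $T_U$ vanish. We thus obtain a set $\Omega(\iota,w)\subset\Omega$ of at most $C$ points, independent of $U$, such that
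\begin{equation}\label{eq:extract}
G+\cL_\iota(w)=\sum_{\zeta\in\Omega(\iota,w)}\lambda_\zeta\cM(\zeta),\qquad\sum_\zeta|\lambda_\zeta|\le16,\qquad T_U(\zeta)\in\{0,\,1+w(U_\iota)\}.
\end{equation}
The points with no zero block have total weight $1$. Taking $w=0$ and using \eqref{eq:BU}, we get $\tr(GB_U)\ge1/2$.

\step{Step 4 (A linear relation).}
For $a\in\mathcal U$, let $Z(\iota,a)$ be the union of the sets $\Omega(\iota,w)$ for the three polynomials
\[
w=-1,\qquad w=-1+(u-a)^2,\qquad w=-1+u(u-a)^2.
\]
These take values in $[-1,0]$ on $[0,1]$. On $Z(\iota,a)$ we therefore have $0\le T_U\le1$ for every $U$, and $T_U=0$ if $U_\iota=a$.

For distinct $a,b\in\mathcal U$, apply $\cL_\iota$ to the polynomial identity
\[
(a-b)^3=(u-a)^2(2u+a-3b)+(u-b)^2(3a-b-2u).
\]
Note that $\cL_\iota(p)=[G+\cL_\iota(-1+p)]-[G+\cL_\iota(-1)]$ and $G=[G+\cL_\iota(-1)]+\cL_\iota(1)$. Since $|a-b|\ge1/L$, \eqref{eq:extract} gives
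\begin{equation}\label{eq:relation}
G=\sum_{\zeta\in Z(\iota,a)\cup Z(\iota,b)}\mu_\zeta\cM(\zeta),\qquad\sum_\zeta|\mu_\zeta|\le CL^3.
\end{equation}

\step{Step 5 (Near orthogonality).}
By \eqref{eq:BU}, the positive semidefinite matrix
\[
E_U=\eta^{-1/2}\sum_\iota\sum_{\zeta\in Z(\iota,U_\iota)}\cM(\zeta)+\frac1L\sum_\iota\sum_{a\in\mathcal U}\sum_{\zeta\in Z(\iota,a)}\cM(\zeta)
\]
satisfies $\tr(E_UB_U)\le C$. Proposition~\ref{prop:test}(i) gives $\psi_U$ with $\psi_U^\top G\psi_U=1$ and $\psi_U^\top E_U\psi_U\le C$. For $\zeta\in Z(\iota,a)$, the number $\psi_U^\top\cM(\zeta)\psi_U$ is then at most $CL$, and it is at most $C\eta^{1/2}$ if $U_\iota=a$.

Fix $\iota$, and let $\Psi_a$ be the matrix whose columns are the $\nu/L$ vectors $\psi_U$ with $U_\iota=a$. For each $\zeta$ in \eqref{eq:relation},
\[
\tn{\Psi_a^\top\cM(\zeta)\Psi_b}\le\|\cM(\zeta)^{1/2}\Psi_a\|_F\,\|\cM(\zeta)^{1/2}\Psi_b\|_F\le C\frac\nu L\,\eta^{1/4}L^{1/2}\le C\nu\eta^{1/4}.
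\]
Let $\Theta=(\psi_U^\top G\psi_{U'})_{U,U'}$, and let $\Pi_\iota$ be the operation that deletes the entries with $U_\iota\ne U_\iota'$. Using \eqref{eq:relation} and summing over the pairs $a\ne b$, we get
\[
\tn{\Theta-\Pi_\iota\Theta}\le C\nu L^5\eta^{1/4}.
\]
Each $\Pi_\iota$ is a contraction in the trace norm, and applying all of them to $\Theta$ leaves its diagonal, which is $I$. Telescoping gives $\tn{\Theta-I}\le Cm^3\nu L^5\eta^{1/4}$. This is at most $\nu/2$ for $L=\lfloor c\eta^{-1/20}\rfloor$. By Proposition~\ref{prop:test}(ii), the order of $\cM$ is at least $\nu/2=L^{m^3}/2$.
\end{proof}

\section{Main Results}\label{sec:main}

Our first two theorems follow from one estimate.

\begin{proposition}[Size bound]\label{prop:size}
Fix $n,d,m\ge1$ and $\kappa\in(0,1]$, and put
\begin{equation}\label{eq:lambda}
\lambda=\min\Bigl\{\frac{\kappa m^3}{20},\ \frac d{d+1}\bigl(n-(18m+48)(d+3\kappa)\bigr)\Bigr\}.
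\end{equation}
Suppose that $A_{n,d}\subseteq Q\subseteq P_N+\varepsilon\overline B_p$, where $0\le q\varepsilon\le N^{-4d-9\kappa}$. Then every semidefinite description of $Q$ has size $r\ge cN^\lambda$.
\end{proposition}

\begin{proof}
For $x\in V_N$, the affine function $y\mapsto f_y(x)+q\varepsilon$ is nonnegative on $Q$. The coefficient vector of every $f\in\mathcal F$ lies in $A_{n,d}\subseteq Q$. Proposition~\ref{prop:fact} therefore gives a factorization as in Lemma~\ref{lem:remove}, of order $r+1$ and with $\epsilon=q\varepsilon$.

Take $s=9m+20$, so that $2s+8=18m+48$. If $(r+1)^{1+1/d}>v\theta^{2s+8}$, the claim follows from $v\ge N^n$ and \eqref{eq:scales}. Otherwise Lemma~\ref{lem:remove} gives a $CN^{-\kappa}$-universal polynomial of order at most $r+1$. Lemma~\ref{lem:rigid} then gives $r+1\ge cN^{\kappa m^3/20}$.
\end{proof}

\begin{theorem}[Semidefinite convergence rate]\label{thm:main}
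Let $n\ge67$ and $A=A_{n,1}\subset\R^q$, where $q=\binom{n+4}4$. There are $c,C,\gamma_n>0$, depending only on $n$, such that the following hold for all $\varepsilon\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item Some polytope $P\supseteq A$ with at most $C\varepsilon^{-n/2}$ facets satisfies $\delta_H(P,A)\le\varepsilon$.
\item If $Q\supseteq A$ and $\delta_H(Q,A)\le\varepsilon$, then every semidefinite description of $Q$ has size at least $c\,\varepsilon^{-\gamma_n}$.
\end{enumerate}
Moreover, $\gamma_n\ge n/8-O(\sqrt n)$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Part (i) is Proposition~\ref{prop:poly}. For (ii) we may assume $q\varepsilon\le1$. Apply Proposition~\ref{prop:size} with $d=1$ and $N=\lfloor(q\varepsilon)^{-1/(4+9\kappa)}\rfloor$. When $\lambda>0$, this gives (ii) with $\gamma_n=\lambda/(4+9\kappa)$.

For $m=1$ and $\kappa=1/200$ we have $(18m+48)(1+3\kappa)<67$, so $\lambda>0$ for every $n\ge67$. For large $n$, take $m=\lceil3\sqrt n\rceil$ and $\kappa=n^{-1/2}$. The first entry in \eqref{eq:lambda} then exceeds $n$, and the second is $n/2-O(\sqrt n)$. Hence $\gamma_n=n/8-O(\sqrt n)$.
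\end{proof}

\begin{remark}[Hierarchies for polynomial optimization]
Let $n\ge67$. Let $\mathcal K$ be a set of polynomials of degree at most $4$ that are nonnegative on $[0,1]^n$, with a semidefinite description of size $r$. Suppose that $f_y+\epsilon\in\mathcal K$ for all $y\in A_{n,1}$. Then $\{y\in\Sigma:f_y+\epsilon\in\mathcal K\}$ is an outer approximation of size $r+q+1$ and accuracy $C\epsilon$. Thus $\epsilon\ge cr^{-1/\gamma_n}$. Sum-of-squares certificates of degree $D$ on the cube have $r=O(D^n)$, so their worst-case error on these quartics is at least $cD^{-n/\gamma_n}$. Here $n/\gamma_n=8+O(n^{-1/2})$.
\end{remark}

\begin{theorem}[Incompressible polytopes]\label{thm:polytope}
For every $\beta>0$ there is a dimension $q$ with the following property. For all sufficiently large $k$, there is a polytope in $\R^q$ with at most $k$ facets all of whose semidefinite descriptions have size at least $k^{1-\beta}$. It can be chosen as a slice of the upper image of a linear vector optimization problem.
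\end{theorem}

\begin{proof}
We may assume $\beta<1$. Choose $d$ with $1/(d+1)<\beta$. With $m=\lceil3\sqrt n\rceil$ and $\kappa=n^{-1/2}$, the ratio $\lambda/n$ tends to $d/(d+1)$ as $n\to\infty$. Fix $n$ with $\lambda>(1-\beta)n$; this fixes $q$. Given $k$, take the largest $N$ with $(N+1)^n+q+1\le k$. Proposition~\ref{prop:size}, with $Q=P_N$ and $\varepsilon=0$, gives size at least $ck^{\lambda/n}$. This exceeds $k^{1-\beta}$ for large $k$.
\end{proof}

\begin{remark}[The square-root conjecture]
Linear extension complexity is invariant under polarity, and it is at least the smallest size of a semidefinite description. For $\beta<1/2$, the polars of these polytopes about an interior point therefore refute the conjecture of \cite{KSZ} that $k$-vertex polytopes of any fixed dimension have extension complexity $O(\sqrt k)$. The argument says nothing about polygons.
\end{remark}

The preceding results need many objectives. Without auxiliary variables, the orthogonality argument works in every dimension and gives the exact worst-case exponent.

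\begin{theorem}[Rate without auxiliary variables]\label{thm:lmi}
Let $q\ge2$. For every $r\ge2$ there is a linear vector optimization problem with $q$ objectives and a full-dimensional slice $A\subset\overline B_p$ such that every spectrahedron $Q\supseteq A$ of size $r$ satisfies
\[
\delta_H(Q,A)\ge c\,r^{-2/(q-1)}(\log r)^{-2},
\]
where $c>0$ depends only on $q$.
\end{theorem}

\begin{proof}
By scaling, it suffices to find $A$ in a ball whose radius depends only on $q$.

\step{Step 1: The polytope.}
Let $J$ be the least positive integer with $\nu:=2^{(q-1)J}>2(r+1)$. Put $h=2^{-J}$ and $\mathcal G=\{0,h,\dots,1-h\}^{q-1}$. For $a\in\mathcal G$ and $y=(x,u)\in\R^{q-1}\times\R$, let
\[
\ell_a(y)=u+2\langle a,x\rangle+|a|^2.
\]
Let $A$ be defined by $\ell_a\ge0$ for all $a$, $y_i\ge-R$ for all $i$, and $\sum_iy_i\le qR$. Take $R=R(q)$ so large that the last two conditions hold at all points used below. The $\ell_a$ have nonnegative coefficients, so $A$ is its own slice in \eqref{P}.

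The points $p_{a,i}^\pm=(-a\mp he_i/2,\ |a|^2\pm ha_i)$ lie in $A$, because
\[
\ell_b(p_{a,i}^\pm)=|a-b|^2\pm h(a_i-b_i)\ge0\qquad(b\in\mathcal G),
\]
with equality for $b=a$. Let $D$ be the set of grid points in a half-open dyadic cube with side $\sigma_D\in[h,1]$ and lower corner $z$. Put $o_D=(-z,|z|^2+K\sigma_D^2)$, so that $\ell_b(o_D)=|z-b|^2+K\sigma_D^2$. For a large constant $K=K(q)$ we have $2\ell_b(o_D)\ge\ell_b(p^\pm_{a,i})$ for all $a\in D$ and $b\in\mathcal G$. Thus $o_D$ and $2o_D-p^\pm_{a,i}$ lie in $A$.

\step{Step 2: A partition of pairs.}
For $a\ne b$ in $\mathcal G$, take the largest side length at which the closures of their dyadic cubes are disjoint. If there is none, take side $h$. This partitions the ordered pairs $a\ne b$ into products $D\times D'$, which we call \emph{blocks}. The partition is symmetric, and each point lies in $D'$ for at most $CJ$ blocks. On a block, $|a-b|\le C\sigma_D$. Moreover, for some coordinate $i$, the difference $a_i-b_i$ has constant sign on the block and absolute value at least $\sigma_D$.

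\step{Step 3: Test vectors.}
Suppose $\delta_H(Q,A)\le\varepsilon$ with $0<\varepsilon\le h^2$. Append a diagonal entry $1$ to the matrix defining $Q$, call the result $S(y)$, and let $G$ be the coefficient of $u$ in $S$. Since $Q$ has interior points, Proposition~\ref{prop:fact} gives identities of affine functions $\ell_b+C\varepsilon=\tr(M_bS)$ with $M_b\succeq0$. In particular $\tr(M_bG)=1$. Proposition~\ref{prop:test}(i) gives vectors $\psi_b$ with $\psi_b^\top G\psi_b=1$ and
\begin{equation}\label{eq:psi}
\frac1\varepsilon\sum_{i,\pm}\psi_b^\top S(p^\pm_{b,i})\psi_b+\frac1J\sum_{D\times D':\ b\in D'}\frac{\psi_b^\top S(o_D)\psi_b}{\sigma_D^2}\le C.
\end{equation}

\step{Step 4: Assembly.}
Fix a block $D\times D'$ and its coordinate $i$. Since $S$ is affine, for $(a,b)$ in the block we have
\begin{equation}\label{eq:G}
G=\frac{S(p^+_{a,i})-S(p^-_{a,i})-S(p^+_{b,i})+S(p^-_{b,i})}{2h(a_i-b_i)}.
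\end{equation}
By Step~1, $0\preceq S(p^\pm_{a,i})\preceq2S(o_D)$. Hence, for either sign, $S(p^\pm_{a,i})\psi_a=S(o_D)^{1/2}\xi_a$ for some $\xi_a$ with $|\xi_a|^2\le2\psi_a^\top S(p^\pm_{a,i})\psi_a\le C\varepsilon$. The matrix $(\psi_a^\top S(p^\pm_{a,i})\psi_b)_{a\in D,\,b\in D'}$ therefore has trace norm at most
\[
(C\varepsilon|D|)^{1/2}\Bigl(\sum_{b\in D'}\psi_b^\top S(o_D)\psi_b\Bigr)^{1/2}.
\]
The last two terms of \eqref{eq:G} obey the same bound with $D$ and $D'$ exchanged.

Dividing the entries by $a_i-b_i$ multiplies the trace norm by at most $1/\sigma_D$. To see this, suppose $a_i>b_i$, and put $a_*=\min_Da_i$ and $b_*=\max_{D'}b_i$. Then
\[
\frac1{a_i-b_i}=\int_0^\infty e^{-\tau(a_i-a_*)}\,e^{-\tau(b_*-b_i)}\,e^{-\tau(a_*-b_*)}\,d\tau.
\]
The first two factors act as diagonal contractions, and $a_*-b_*\ge\sigma_D$.

Let $\Theta=(\psi_a^\top G\psi_b)_{a,b\in\mathcal G}$. Summing over the blocks, and using the Cauchy--Schwarz inequality and \eqref{eq:psi}, we obtain
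\[
\tn{\Theta-I}\le\frac{C\sqrt\varepsilon}h\Bigl(\sum_{D\times D'}|D|\Bigr)^{1/2}\Bigl(\sum_{D\times D'}\sum_{b\in D'}\frac{\psi_b^\top S(o_D)\psi_b}{\sigma_D^2}\Bigr)^{1/2}\le\frac{CJ\nu\sqrt\varepsilon}h.
\]
By Proposition~\ref{prop:test}(ii), the left side is at least $\nu-(r+1)>\nu/2$. Hence $\varepsilon\ge ch^2/J^2$. Finally, $h\ge cr^{-1/(q-1)}$ and $J\le C\log r$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The power-law convergence of outer approximation is not caused by the use of halfspaces. Without auxiliary variables, matrix inequalities have the same worst-case exponent as norm minimization. With auxiliary variables, explicit semialgebraic problems still need size a power of $1/\varepsilon$, and on our examples this power grows linearly with $n$, as it does for halfspaces.

The following questions remain.
\begin{enumerate}[label=(\roman*)]
\item The optimal size exponent for $A_{n,1}$ lies between $n/8-O(\sqrt n)$ and $n/2$. What is its value?
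\item Our dimensions are large and have not been optimized: $n=67$ already means $q=\binom{71}{4}$. What is the least number of objectives for which a semialgebraic problem needs semidefinite size a power of $1/\varepsilon$?
\item In our examples the objectives are linear and the difficulty lies in the feasible set. Does a power lower bound also hold for some problem with convex polynomial objectives on a ball?
\item Can the logarithmic factor in Theorem~\ref{thm:lmi} be removed?
\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem{Al} M. Alshahrani, Convergence rates for $\ell_p$ norm minimization in convex vector optimization, arXiv:2605.14324, 2026.

\bibitem{AUU22} \c{C}. Ararat, F. Ulus and M. Umer, A norm minimization-based convex vector optimization algorithm, \emph{J. Optim. Theory Appl.} 194 (2022).

\bibitem{AUU24} \c{C}. Ararat, F. Ulus and M. Umer, Convergence analysis of a norm minimization-based convex vector optimization algorithm, \emph{SIAM J. Optim.} 34 (2024).

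\bibitem{BN} A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, \emph{Math. Oper. Res.} 26 (2001).

\bibitem{BRS} A. Bhardwaj, P. Rostalski and R. Sanyal, Deciding polyhedrality of spectrahedra, \emph{SIAM J. Optim.} 25 (2015).

\bibitem{BI} Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, preprint, arXiv:2612.35578, 2026.

\bibitem{Faw} H. Fawzi, On polyhedral approximations of the positive semidefinite cone, \emph{Math. Oper. Res.} 46 (2021).

\bibitem{FSP} H. Fawzi, J. Saunderson and P. A. Parrilo, Semidefinite approximations of the matrix logarithm, \emph{Found. Comput. Math.} 19 (2019).

\bibitem{FRT} S. Fiorini, T. Rothvo\ss{} and H. R. Tiwary, Extended formulations for polygons, \emph{Discrete Comput. Geom.} 48 (2012).

\bibitem{GHR} S. Gharibian, C. Hecht and D. Rudolph, Semidefinite extension complexity of the separable set, with applications to approximate disentanglers, arXiv:2609.09033, 2026.

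\bibitem{GPT} J. Gouveia, P. A. Parrilo and R. R. Thomas, Lifts of convex sets and cone factorizations, \emph{Math. Oper. Res.} 38 (2013).

\bibitem{GRT} J. Gouveia, R. Z. Robinson and R. R. Thomas, Worst-case results for positive semidefinite rank, \emph{Math. Program.} 153 (2015).

\bibitem{HN} J. W. Helton and J. Nie, Sufficient and necessary conditions for semidefinite representability of convex hulls and sets, \emph{SIAM J. Optim.} 20 (2009).

\bibitem{KSZ} M. Kwan, L. Sauermann and Y. Zhao, Extension complexity of low-dimensional polytopes, \emph{Trans. Amer. Math. Soc.} 375 (2022).

\bibitem{LRS} J. R. Lee, P. Raghavendra and D. Steurer, Lower bounds on the size of semidefinite programming relaxations, \emph{Proc. STOC}, 2015.

\bibitem{LP} F. Lust-Piquard, In\'egalit\'es de Khintchine dans $C_p$ $(1<p<\infty)$, \emph{C. R. Acad. Sci. Paris} 303 (1986).

\bibitem{MJ} L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell and J. A. Tropp, Matrix concentration inequalities via the method of exchangeable pairs, \emph{Ann. Probab.} 42 (2014).

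\bibitem{OC} E. O'Reilly and V. Chandrasekaran, Spectrahedral regression, \emph{SIAM J. Optim.} 33 (2023).

\bibitem{Pad} A. Padrol, Extension complexity of polytopes with few vertices or facets, \emph{SIAM J. Discrete Math.} 30 (2016).

\bibitem{Ram} M. V. Ramana, Polyhedra, spectrahedra, and semidefinite programming, in \emph{Topics in Semidefinite and Interior-Point Methods}, Amer. Math. Soc., 1998.

\bibitem{Sch} C. Scheiderer, Spectrahedral shadows, \emph{SIAM J. Appl. Algebra Geom.} 2 (2018).

\bibitem{Sz} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math. Soc., 1975.

\bibitem{Y} M. Yannakakis, Expressing combinatorial optimization problems by linear programs, \emph{J. Comput. System Sci.} 43 (1991).

\end{thebibliography}

\end{document}
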